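# Near-optimal regression via error tolerance in fully polynomial time, for Gaussian predictors and random slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset often contains many different linear relationships. One way to summarise it is to find the linear model that fits the most items within an error tolerance. This problem is NP-hard and is usually attacked by local optimisation. We show that it has a fully polynomial additive approximation scheme for the following nonparametric class of data. The predictors are standard Gaussian, and each item follows its own linear model through the origin, with its own level of centred Gaussian noise. The slope and the noise level have an arbitrary unknown joint distribution, independent of the predictor. No dominant model, separation or bound on the number of models is assumed.

Our randomised algorithm covers a fraction of the items within $\eta$ of the global optimum under an L1 budget. Its sample size and running time are polynomial in the dimension, $1/\eta$, and the logarithm of the ratio between budget and tolerance. The result extends to bounded continuous monotone losses. The main idea is that the objective curves upwards in only a few directions, whatever the dimension. The degree of the polynomial is a very large constant, so the result is theoretical.

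**Keywords** Robust Regression · Maximum Consensus · Graduated Optimisation · Approximation Schemes

## 1 Introduction

Items that are outliers for one linear model are often inliers for another. When there are many such models, none of them needs to describe a majority of the data. We can still ask which single model describes the most items. Björklund et al. (2022) formalise this as maximising the number of residuals below a tolerance $\varepsilon$, under L1 regularisation.

Their algorithm, SLISE, uses graduated optimisation. It works well empirically, even when the best subset holds only 30% of the items and the data mixes several linear models. The theory is less encouraging. The problem is NP-hard, and their $\mathcal O(\log n)$ approximation ratio holds for a different, data-dependent tolerance. It also presupposes a global optimum of a non-convex smoothed loss.

In this paper we ask whether *the global optimum, at the requested tolerance, can be approached in polynomial time when the data mixes arbitrarily many linear models*. We show that it can, for Gaussian predictors, models through the origin that are chosen independently of the predictors, and conditionally Gaussian centred noise.

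To see how this differs from learning a mixture, let the slope be a random standard basis vector of $\mathbb R^d$, without noise. For very small $\varepsilon$, the $d$ true models beat their average. For $\varepsilon=0.1$ and large $d$, each true model covers about 5.6% of the items, while their average covers about 8.0%. The optimum can thus lie far from every model that generated the data. Even if all these models are known, a non-concave maximisation in $d$ dimensions remains.

### 1.1 Related work

Maximising the number of small residuals is known as maximum consensus, and it is the objective of RANSAC (Fischler and Bolles 1981). In the worst case it is hard to approximate (Amaldi and Kann 1995) and W[1]-hard in the dimension (Chin et al. 2018). Non-convex robust losses can have benign landscapes when there is a single true model (Mei et al. 2018).

List-decodable regression recovers a model obeyed by a small fraction of the items, among adversarial outliers (Karmalkar et al. 2019; Raghavendra and Yau 2020). The exponent of the running time grows as the fraction shrinks. For statistical query algorithms this is unavoidable (Diakonikolas et al. 2021).

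Another line of work studies mixtures of $k$ linear regressions with Gaussian predictors. The dependence on $k$ has fallen from subexponential (Chen et al. 2020) to quasi-polynomial (Diakonikolas and Kane 2020), and then to polynomial for density estimation at constant noise (Diakonikolas and Kane 2025). A recent preprint (arXiv:2612.50967) gives polynomial-time density estimation at any common noise level, and exact recovery without noise. These results learn a finite mixture. We optimise over all linear models under an arbitrary mixing distribution, as in random coefficient regression (Beran and Hall 1992).

If the mixing distribution is known, our problem is to find the mode of a kernel average. For high-dimensional problems of this type, Lee et al. (2021) and Luo et al. (2023) give quasi-polynomial algorithms at fixed accuracy. We know of no earlier fully polynomial scheme for our objective, even when the mixing distribution is known.

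We borrow several ideas. Enumerating over a few non-concave directions goes back at least to Vavasis (1992), for quadratic programs. Repeatedly covering by a bounded number of smaller balls is familiar from dimension bounds for invariant sets (Mallet-Paret 1976).

Our initialisation combines Fourier weighting (Chen et al. 2020), implicit moment tensors (Liu and Li 2022; Diakonikolas and Kane 2025) and random reweighting (Barak et al. 2015). Related compressed moment estimates appear in arXiv:2612.50967 and in Tuan and Hiep (2026). We prove the version that we need, because the regression results above are stated for finite mixtures.

### 1.2 Contributions

For the data model in Eq. (1) below, we give a fully polynomial additive approximation scheme for maximum consensus over a convex body (Theorem 1). The main new ingredient is Theorem 2. If almost no items have their slope very near the optimum, it lets us halve the distance to the optimum by running a local optimiser in a *constant* number of cells, with a widened tolerance. The only alternative is that a near-optimal model has already been found.

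Under the same model, we obtain near-optimal solutions to the L1-constrained SLISE problem on polynomially large datasets (Corollary 1). When the budget, tolerance and accuracy are fixed, $\mathcal O(\log d)$ items and linear time suffice (Corollary 2). We also treat other bounded losses and an unknown predictor covariance (Corollaries 3 and 4).

### 1.3 Organisation

Section 2 states the problem and the main theorem. Section 3 analyses one step of graduated optimisation. Section 4 gives the algorithm, its initialisation and the proof of the main theorem. Section 5 derives the corollaries, and Sect. 6 concludes.

## 2 Problem definition

Let $\mu$ be any probability distribution on $\mathbb R^d\times[0,\infty)$. An item $(x,y)$ is generated by

$$y=a^\top x+\sigma\xi,\qquad (a,\sigma)\sim\mu,\quad x\sim N(0,I_d),\quad \xi\sim N(0,1), \tag{1}$$

where $(a,\sigma)$, $x$ and $\xi$ are independent. No moments of $\mu$ need exist. Since $\sigma$ is random, the noise can be Laplace, Student or Cauchy (Andrews and Mallows 1974), and it can differ between slopes.

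We allow several tolerances, which will let us handle other losses. Maximum consensus is the case $J=1$.

**Problem 1** Given independent items from Eq. (1), tolerances $\varepsilon_1,\dots,\varepsilon_J>0$, an accuracy $\eta\in(0,1/2)$ and a compact convex set $K\subset\mathbb R^d$, find $\alpha\in K$ with $F(\alpha)\ge\max_K F-\eta$, where

$$F(\alpha)=\frac1J\sum_{j=1}^J\Pr\big(|y-\alpha^\top x|\le\varepsilon_j\big). \tag{2}$$

The set $K$ is given by a separation oracle and numbers $r,B>0$. It contains a ball of radius $r$ and lies within distance $B$ of the origin. For the budget $\|\alpha\|_1\le\tau$ we can take $B=\tau$ and $r=\tau/\sqrt d$. We write $\varepsilon_{\min}=\min_j\varepsilon_j$.

**Theorem 1** *There is a randomised algorithm that, for every $\mu$, solves Problem 1 with probability at least $0.95$. The number of items and the running time are bounded by a fixed polynomial in $d$, $J$, $1/\eta$, $\log(2+B/\varepsilon_{\min})$ and $\log(2B/r)$.*

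Running time counts real arithmetic, elementary functions, Gaussian draws and oracle calls at unit cost, and symmetric eigendecompositions at polynomial cost.

Whenever we *estimate* a quantity, it is the mean of a computable random variable with polynomially bounded variance, and the permitted error is inverse polynomial. We use fresh items each time. There are polynomially many estimates, so by Chebyshev's inequality polynomially many items make all of them accurate with probability $0.99$. We account for this failure probability once, in Sect. 4.2, and until then treat estimates as accurate.

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants that may change between occurrences. We fix a maximiser $\alpha^*$ of $F$ on $K$.

### 2.1 Curvature of the objective

Given $(a,\sigma)$, the residual $y-\alpha^\top x$ is centred Gaussian with standard deviation

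$$\rho_\alpha=\sqrt{|a-\alpha|^2+\sigma^2}.$$

This is 1-Lipschitz in $\alpha$. We abbreviate $\rho_*=\rho_{\alpha^*}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a tolerance $b$, define

$$k_b(\rho)=2\Phi(b/\rho)-1,\qquad h_b(\rho)=-k_b'(\rho)/\rho=2b\rho^{-3}\varphi(b/\rho),$$

with $k_b(0)=1$ and $h_b(0)=0$. The covered fraction at tolerance $b$ is $F_b(\alpha)=\int k_b(\rho_\alpha)\,d\mu$, and $F=J^{-1}\sum_jF_{\varepsilon_j}$. Since $\Phi$ is concave on $[0,\infty)$, the ratio $F_b/b$ is non-increasing in $b$.

The function $\alpha\mapsto k_b(\rho_\alpha)$ is smooth. With $\rho=\rho_\alpha$, its derivatives are

$$\nabla k_b=h_b(\rho)(a-\alpha),\qquad
\nabla^2k_b=h_b(\rho)\left[-I+\Big(3-\frac{b^2}{\rho^2}\Big)\frac{(a-\alpha)(a-\alpha)^\top}{\rho^2}\right], \tag{3}$$

and both vanish when $\rho=0$. We have $2t^2\varphi(t)\le1$, and $t^i\varphi(t)$ is bounded for every fixed $i\ge0$. Hence

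$$|\nabla k_b|\le 1/b,\qquad \|\nabla^2k_b\|\le C/\max(b,\rho)^2. \tag{4}$$

We may therefore differentiate under the integral, and $F$ is $1/\varepsilon_{\min}$-Lipschitz.

**Observation 1** *At every point, the Hessian of $F$ has at most two positive eigenvalues.*

**Proof** Let $\bar h=J^{-1}\sum_j\int h_{\varepsilon_j}(\rho_\alpha)\,d\mu$. By Eq. (3), $\nabla^2F\preceq-\bar hI+3N$ for a positive semidefinite $N$ of trace at most $\bar h$. The third largest eigenvalue of $3N$ is at most $\bar h$. □

This does not yet give an algorithm. The two directions depend on $\alpha$, and they can change over distances of order $\varepsilon_{\min}$. The next section proves a version of the observation that holds on a whole ball.

## 3 Numeric approximation

Let $A=500$, and let $w>0$ be below a sufficiently small absolute constant. We will eventually take $w=\eta^2/C$. We call a radius $D$ *crowded* if

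$$\mu(\rho_*<D/A)>w.$$

If $D$ is not crowded, then neither is any smaller radius. The algorithm does not know which radii are crowded.

This section describes a procedure Refine$(c,D)$, which takes a centre $c$ and a radius $D\le B$. It makes progress when $|c-\alpha^*|\le D$ and $D$ is not crowded.

### 3.1 Graduating the tolerance

We widen every tolerance that is small compared with $D$, and reduce its weight in proportion:

$$b_j=\max(\varepsilon_j,12D),\qquad p_j=\frac{\varepsilon_j}{Jb_j},\qquad G=\sum_jp_jF_{b_j}.$$

We have $\sum_jp_j\le1$. The monotonicity of $F_b/b$ and Eq. (4) give

$$0\le G\le F\le1,\qquad|\nabla G|\le1/D,\qquad\|\nabla^2G\|\le C/D^2. \tag{5}$$

Next we build one matrix that controls the upward curvature of $G$ near $c$. Put $\Lambda=6A$ and

$$g_b(u)=\frac{h_{\Lambda b}(u)-\tfrac12h_{2\Lambda b}(u)}{b^2}
=\frac{2\Lambda}{bu^3}\,\varphi\Big(\frac{\Lambda b}{u}\Big)\Big(1-e^{-3\Lambda^2b^2/(2u^2)}\Big).$$

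The inequality $1-e^{-t}\le t$ gives $u^2g_b(u)\le3\Lambda^3bu^{-3}\varphi(\Lambda b/u)$. Consequently,

$$u^2g_b(u)\le C/u^2,\qquad\text{and}\qquad u^2g_b(u)\le Ch_b(\rho)\ \text{ whenever }\ u/\Lambda\le\rho\le3u. \tag{6}$$

The inequality $1-e^{-t}\ge t/(1+t)$ gives

$$b/u^5\le Cg_b(u)\ \text{ whenever }\ u\ge b/12. \tag{7}$$

For each $(a,\sigma)$, set $v=a-c$, $u=\sqrt{\rho_c^2+D^2}$ and $\gamma=\sum_jp_jg_{b_j}(u)$. Define

$$\Gamma=\int\gamma\,vv^\top d\mu,\qquad Q=D^2\int\gamma u^2\,d\mu.$$

The matrix $\Gamma$ is positive semidefinite. Since $|v|\le u$ and $D\le u$, Eq. (6) yields

$$D^2\operatorname{tr}\Gamma\le Q\le C\int\frac{D^2}{u^2}\,d\mu\le C. \tag{8}$$

We will also use

$$\rho_\alpha\le3u\quad\text{and}\quad u\le\rho_\alpha+3D\qquad\text{whenever }|\alpha-c|\le2D. \tag{9}$$

The matrix $D^2\Gamma$ can be estimated. Let $\tilde y=y-c^\top x+D\xi'$, where $\xi'$ is an independent standard normal variable. Given $(a,\sigma)$ and $\tilde y$, the mean of $I-xx^\top$ is $(1-\tilde y^2/u^2)\,vv^\top/u^2$. Integrating over $\tilde y\sim N(0,u^2)$ gives

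$$\mathbb E\big[\mathbf 1\{|\tilde y|\le b\}(I-xx^\top)\big]=\int h_b(u)\,vv^\top d\mu.$$

So $D^2\Gamma$ is a linear combination of such means, and the absolute values of the coefficients sum to at most 1.

**Lemma 1** *For $|\alpha-c|\le2D$ and every $\Delta\in\mathbb R^d$,*

$$\Delta^\top\nabla^2G(\alpha)\Delta\le-\frac{|\Delta|^2}{2}\sum_jp_j\int h_{b_j}(\rho_\alpha)\,d\mu+C\,\Delta^\top\Gamma\Delta.$$

**Proof** Fix $(a,\sigma)$ and $b=b_j$, and write $\rho=\rho_\alpha$. If $\rho^2\le b^2/3$, the rank-one term in Eq. (3) is negative semidefinite and can be dropped.

Otherwise $\rho^2\ge48D^2$, and Eq. (9) gives $b/12\le u\le2\rho$. We have

$$((a-\alpha)^\top\Delta)^2\le2(v^\top\Delta)^2+8D^2|\Delta|^2.$$

The rank-one term therefore contributes at most

$$6h_b(\rho)\rho^{-2}(v^\top\Delta)^2+\tfrac12h_b(\rho)|\Delta|^2.$$

By Eq. (7), $h_b(\rho)\rho^{-2}\le b/\rho^5\le Cg_b(u)$. Multiply by $p_j$, sum over $j$ and integrate. □

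### 3.2 Branching

Let $\delta\in(0,1/4]$ be an absolute constant, which we fix in the proof of Theorem 2, and let $m=\lceil\delta^{-2}\rceil$. Algorithm 1 gives the procedure.

```
1 Function Refine(c, D)
2   estimate Γ by a symmetric matrix, to operator norm error w/D²
3   Π ← orthogonal projection onto its top min(m, d) eigenvectors
4   Z ← a δD-net of the radius-D ball in the range of Π
5   for z in Z and R in {δD, 2δD, ...} with R ≤ 2D do
6     cell ← {α in K : |α − c| ≤ R and |Π(α − c) − z| ≤ 2δD}
7     run the local optimiser of Lemma 2 for G on the cell
8   Result: the points found on line 7
```
**Algorithm 1:** One step of graduated optimisation with branching.

The cells are convex and lie within $2D$ of $c$. With a grid as the net, their number is bounded in terms of $\delta$ alone.

**Lemma 2** *There is a polynomial-time procedure that returns at most one point of a given cell. If the cell contains a ball of radius $\delta Dr/(2B)$, it returns a point $\bar\alpha$ with*

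$$\nabla G(\bar\alpha)^\top(\alpha-\bar\alpha)\le w\quad\text{for every $\alpha$ in the cell.} \tag{10}$$

**Proof** We use the Frank–Wolfe method. On a cell containing such a ball, the ellipsoid method finds a feasible point, and a feasible approximate maximiser of any linear function. It takes time polynomial in $d$, $\log(2B/r)$ and the logarithm of the inverse relative error (Grötschel et al. 1988). We discard the cell if a call fails within this time bound.

At the current point $\bar\alpha$, compute a vector $\hat g$ with $|\hat g-\nabla G(\bar\alpha)|\le w/(32D)$. By Eq. (5), finite differences with step $wD/(C\sqrt d)$ suffice, if the values of $G$ are estimated to error $w^2/(C'd)$ for a large enough constant $C'$. Then find $\alpha'$ in the cell that maximises $\hat g^\top\alpha'$ to within $w/8$.

The cell has diameter at most $4D$. So if $\hat g^\top(\alpha'-\bar\alpha)\le w/2$, Eq. (10) holds and we stop. Otherwise $\nabla G(\bar\alpha)^\top(\alpha'-\bar\alpha)\ge3w/8$. By Eq. (5), moving a fraction $w/C$ of the way to $\alpha'$ then increases $G$ by $\Omega(w^2)$. As $0\le G\le1$, there are $\mathcal O(w^{-2})$ iterations. □

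### 3.3 Progress and stopping criterion

**Theorem 2** *For a suitable absolute constant $\delta$, Refine$(c,D)$ returns at most $C$ points of $K$ in polynomial time. If $|c-\alpha^*|\le D$, one of these points, $\bar\alpha$, has the following properties.*

1. *$|\bar\alpha-\alpha^*|\le3D$.*
2. *If $D$ is not crowded, then $|\bar\alpha-\alpha^*|\le D/2$ or $F(\bar\alpha)\ge F(\alpha^*)-C\sqrt w$.*
3. *If $\mu(\rho_*<D/\sqrt w)\le w$, then $F(\bar\alpha)\ge F(\alpha^*)-C\sqrt w$.*

**Proof** The constants in the inequalities below do not depend on $\delta$.

*The right cell.* Choose $z$ and $R$ with

$$|\Pi(\alpha^*-c)-z|\le\delta D,\qquad \delta D\le R-|\alpha^*-c|\le2\delta D.$$

This cell contains every point of $K$ within $\delta D$ of $\alpha^*$. In particular it contains $\alpha^*+\frac{\delta D}{2B}(K-\alpha^*)$, so Lemma 2 applies. Let $\bar\alpha$ be its output, and put $\Delta=\alpha^*-\bar\alpha$. Then $|\Delta|\le3D$, which proves the first property. Also $|\Pi\Delta|\le3\delta D$.

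By Weyl's inequality and Eq. (8), the quadratic form of $D^2\Gamma$ is at most $Q/m+2w$ on unit vectors in the kernel of $\Pi$. Splitting $\Delta$ into $\Pi\Delta$ and $(I-\Pi)\Delta$ gives

$$\Delta^\top\Gamma\Delta\le36(\delta^2Q+w). \tag{11}$$

The choice of $R$ gives

$$(\alpha^*-c)^\top\Delta=\tfrac12\big(|\alpha^*-c|^2-|\bar\alpha-c|^2+|\Delta|^2\big)\ge-3\delta D^2. \tag{12}$$

From now on, assume that $D$ is not crowded. This also follows from the hypothesis of the third property. Let $\mathcal R=\{\rho_*\ge D/A\}$, whose complement has mass at most $w$. Let $F^\circ$ and $G^\circ$ be the integrals defining $F$ and $G$, restricted to $\mathcal R$. On $\mathcal R$ we have $u\le\rho_*+2D\le3A\rho_*$.

Put $\alpha_\lambda=\alpha^*-\lambda\Delta$, which lies in the cell for $\lambda\in[0,1]$. For $0\le\lambda\le1/(6A)$, we have $|\alpha_\lambda-\alpha^*|\le D/(2A)$. Hence, on $\mathcal R$,

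$$u/\Lambda\le\rho_*/2\le\rho_{\alpha_\lambda}\le3u. \tag{13}$$

*The optimum is nearly stationary for $F^\circ$.* We have

$$F^\circ(\alpha_\lambda)\le F(\alpha_\lambda)\le F(\alpha^*)\le F^\circ(\alpha^*)+w.$$

By Eqs. (4) and (13), $\|\nabla^2F^\circ(\alpha_\lambda)\|\le C/D^2$ for $\lambda\le1/(6A)$. Taylor's formula at $\lambda=\sqrt w$ now gives

$$\nabla F^\circ(\alpha^*)^\top\Delta\ge-C\sqrt w. \tag{14}$$

*The effect of widening.* Define

$$e_j(\rho)=h_{\varepsilon_j}(\rho)-\frac{\varepsilon_j}{b_j}h_{b_j}(\rho)=\frac{2\varepsilon_j}{\rho^3}\big[\varphi(\varepsilon_j/\rho)-\varphi(b_j/\rho)\big].$$

This vanishes unless $b_j=12D$. In that case $0\le e_j(\rho)\le\varepsilon_jb_j^2\rho^{-5}$, and Eq. (7) applies because $u\ge D$. Write $e=J^{-1}\sum_je_j$. Using $u\le3A\rho_*$, we obtain on $\mathcal R$

$$0\le e(\rho_*)\le CD^2\gamma,\qquad \int_{\rho_*}^\infty t\,e(t)\,dt\le CD^2\gamma u^2. \tag{15}$$

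By Eq. (3),

$$\nabla F^\circ(\alpha^*)-\nabla G^\circ(\alpha^*)=\int_{\mathcal R}e(\rho_*)\big(v-(\alpha^*-c)\big)\,d\mu.$$

Take the inner product with $\Delta$. We apply Eqs. (12) and (15) with $D\le u$, and then the Cauchy–Schwarz inequality and Eqs. (8) and (11):

$$\begin{aligned}
\big(\nabla F^\circ(\alpha^*)-\nabla G^\circ(\alpha^*)\big)^\top\Delta
&\le CD\int\gamma u\,|v^\top\Delta|\,d\mu+C\delta Q\\
&\le C\sqrt{Q\,\Delta^\top\Gamma\Delta}+C\delta Q\\
&\le C(\delta Q+\sqrt w).
\end{aligned}$$

Equation (4) gives $|\nabla G-\nabla G^\circ|\le w/D$. Combining these bounds with Eqs. (10) and (14), we get

$$\big(\nabla G(\alpha^*)-\nabla G(\bar\alpha)\big)^\top\Delta\ge-C(\delta Q+\sqrt w). \tag{16}$$

*Distance to the optimum.* The left side of Eq. (16) equals $\int_0^1\Delta^\top\nabla^2G(\alpha_\lambda)\Delta\,d\lambda$. We bound it by Lemma 1, keeping the negative term only for $\lambda\le1/(6A)$ and only on $\mathcal R$. For these $\lambda$, Eqs. (6) and (13) give

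$$C\sum_jp_j\int_{\mathcal R}h_{b_j}(\rho_{\alpha_\lambda})\,d\mu\ge\int_{\mathcal R}\gamma u^2\,d\mu\ge\frac{Q-Cw}{D^2}.$$

Together with Eq. (11), this shows that the left side of Eq. (16) is at most

$$-\frac{Q|\Delta|^2}{CD^2}+C(\delta^2Q+w).$$

Thus, for an absolute constant $C_1\ge1$,

$$Q\,|\Delta|^2/D^2\le C_1(\delta Q+\sqrt w). \tag{17}$$

*Value of the solution.* The second expression in Eq. (15) is the integrand of $F^\circ(\alpha^*)-G^\circ(\alpha^*)$. Hence $F(\alpha^*)\le G(\alpha^*)+CQ+w$. Taylor's formula, Lemma 1 and Eqs. (10) and (11) give $G(\alpha^*)\le G(\bar\alpha)+C(Q+w)$. Since $G\le F$,

$$F(\alpha^*)-F(\bar\alpha)\le C(Q+w). \tag{18}$$

*Conclusion.* Fix $\delta=1/(8C_1)$, which makes the number of cells an absolute constant. If $Q\ge8C_1\sqrt w$, then Eq. (17) gives $|\Delta|\le D/2$. Otherwise Eq. (18) gives $F(\bar\alpha)\ge F(\alpha^*)-C\sqrt w$. This proves the second property.

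Under the hypothesis of the third property, $u\ge\rho_*/3\ge D/(3\sqrt w)$ outside a set of mass at most $w$. Equation (8) then gives $Q\le Cw$, and Eq. (18) completes the proof. □

## 4 The algorithm

Once we are within an uncrowded radius of $\alpha^*$, Theorem 2 finishes the search in $\mathcal O(\log(1/w))$ rounds. The branching is constant, so the total work is polynomial. To pass through the crowded radii we use a second procedure, Initialise, described in Sect. 4.1. We do not know the first uncrowded radius, so Algorithm 2 starts a search at every level.

Set $w=\eta^2/C_2$ for a sufficiently large absolute constant $C_2$. Let $T=\lceil\log_2(A/\sqrt w)\rceil$ and $D_\ell=2^{-\ell}B$. Let $\ell_{\max}$ be the least $\ell\ge1$ with $D_\ell\le\eta\varepsilon_{\min}/6$.

```
1 List ← {0};  Pool ← ∅
2 for ℓ = 0, ..., ℓ_max do
3   Active ← List
4   for i = 0, ..., T do
5     Active ← union of Refine(c, D_ℓ / 2^i) over c in Active
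6     add Active to Pool
7   if ℓ < ℓ_max then List ← Initialise(List, D_ℓ)
8 estimate F at every point of Pool, to error η/4
9 Result: the point with the largest estimate
```
**Algorithm 2:** The approximation scheme.

### 4.1 Initialisation

At a crowded radius there is a cluster of slopes near $\alpha^*$, which we locate through moments. Fix a centre $c$ and a frequency $t>0$. Let $\nu$ be the image of the measure $e^{-t^2\rho_c^2/2}d\mu$ under $s=t(a-c)$, and put

$$M_j=\int s^{\otimes j}d\nu,\qquad S_j=\int s^{\otimes j}(s^{\otimes j})^\top d\nu.$$

Thus $S_j$ is $M_{2j}$ arranged as a positive semidefinite matrix. The weight is at most $e^{-|s|^2/2}$, so

$$|M_j|\le\sqrt{j!},\qquad\operatorname{tr}S_j\le2^jj!. \tag{19}$$

Let $\zeta$ be a complex vector whose real and imaginary parts are independent $N(0,I_d)$ vectors. By Wick's formula, the second moment matrix of $\zeta^{\otimes j}$ is $2^j$ times the sum of the $j!$ operators that permute the tensor factors. Therefore every real tensor $Y$ satisfies

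$$\mathbb E\,|\langle Y,\zeta^{\otimes j}\rangle|^2\le2^jj!\,|Y|^2. \tag{20}$$

In particular, take $\zeta=x'-\mathrm ix$ with an independent $x'\sim N(0,I_d)$. The Gaussian characteristic function gives, for every $q\in\mathbb R^d$,

$$\mathbb E\big[e^{\mathrm it(y-c^\top x)}e^{q^\top\zeta}\big]=\int e^{q^\top s}d\nu.$$

Differentiating at $q=0$ yields

$$\mathbb E\big[e^{\mathrm it(y-c^\top x)}\zeta^{\otimes j}\big]=M_j. \tag{21}$$

**Lemma 3** *Given an order $j_{\max}$ and $\theta\in(0,1)$, we can construct representations of tensors $\hat M_j$ with $|\hat M_j-M_j|\le\theta\sqrt{j!}$ for $0\le j\le j_{\max}$. The construction, and the evaluation of any $\langle\hat M_j,q_1\otimes\dots\otimes q_j\rangle$, take time polynomial in $d$, $2^{j_{\max}}$ and $1/\theta$.*

**Proof** Let $N$ be a rank bound, chosen below. We construct matrices $U_l$ that act on $(\mathbb R^d)^{\otimes l}$ and have at most $N$ orthonormal rows. Start with $U_0=1$. Given $U_{l-1}$, put $\bar U_l=U_{l-1}\otimes I$ and estimate

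$$\bar U_lS_l\bar U_l^\top/(2^ll!)$$

by a symmetric matrix, to operator norm error $1/N$. By Eqs. (20) and (21), each entry has an unbiased estimator with variance at most $\binom{2l}{l}\le4^l$. Let the rows of $W_l$ be the top $N$ eigenvectors of the estimate, or all of them if there are fewer. Set $U_l=W_l\bar U_l$.

We store only the matrices $W_l$. Both the estimators and the evaluations use the recursion

$$U_l(q_1\otimes\dots\otimes q_l)=W_l\big(U_{l-1}(q_1\otimes\dots\otimes q_{l-1})\otimes q_l\big).$$

Let $E_l=\bar U_l^\top\bar U_l-U_l^\top U_l$ be the projection onto the directions discarded at step $l$. The matrix being estimated has trace at most 1, so Weyl's inequality gives $\|E_lS_lE_l\|\le3\cdot2^ll!/N$. The squared Frobenius norm of a positive semidefinite matrix is at most its operator norm times its trace. By the Cauchy–Schwarz inequality and Eq. (19), for $l\le j$,

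$$\begin{aligned}
|(E_l\otimes I)M_j|^2&=\iint\langle E_ls^{\otimes l},s'^{\otimes l}\rangle\,(s^\top s')^{j-l}\,d\nu(s)\,d\nu(s')\\
&\le\|E_lS_lE_l\|_F\,\|S_{j-l}\|_F\le\sqrt{3/N}\;2^jj!.
\end{aligned}$$

The projections $E_l\otimes I$, for $l=1,\dots,j$, sum to $I-U_j^\top U_j$. Hence

$$|M_j-U_j^\top U_jM_j|\le j\,(3/N)^{1/4}\sqrt{2^jj!}.$$

A value of $N$ polynomial in $2^{j_{\max}}/\theta$ makes this at most $\theta\sqrt{j!}/2$. Finally, estimate $U_jM_j/\sqrt{j!}$ to Euclidean error $\theta/2$. It has at most $N$ entries, each with an estimator of variance at most $2^j$. Let $\hat M_j$ be $\sqrt{j!}\,U_j^\top$ applied to this estimate. □

We use the moments to evaluate the functions

$$P_0(z)=\int e^{z^\top s/2-|s|^2/8}\,d\nu,\qquad P_1(z)=\int s\,e^{z^\top s/2-|s|^2/8}\,d\nu.$$

**Lemma 4** *In time polynomial in $d/\theta$, we can construct and run randomised evaluators $\hat P_0,\hat P_1$ such that, for $z\sim N(0,I_d)$,*

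$$\mathbb E|\hat P_0(z)-P_0(z)|^2+\mathbb E|\hat P_1(z)-P_1(z)|^2\le C\theta^2.$$

**Proof** Put $\zeta=z+\mathrm iz'$, with $z'$ an independent standard normal vector. Then $P_0(z)$ is the mean over $z'$ of

$$\int e^{\zeta^\top s/2}d\nu=\sum_{j\ge0}\frac{\langle M_j,\zeta^{\otimes j}\rangle}{2^jj!}.$$

The Gaussian weight in $\nu$ justifies the expansion. The same holds for $P_1$, with $M_{j+1}$ contracted against $\zeta$ in $j$ positions. By Eqs. (19) and (20), the $j$th term of either series has $L^2$ norm at most $2^{-j/2}\sqrt{j+1}$.

Truncate the series after $\mathcal O(\log(2/\theta))$ terms, and replace the moments by those of Lemma 3. Each of these changes has $L^2$ norm at most $C\theta$. Averaging the real part over $\lceil\theta^{-2}\rceil$ independent copies of $z'$ adds an error of at most $C\theta$. □

**Lemma 5** *Given $D$, a failure probability $\pi$ and a list of at most $w^{-2}$ points, Initialise returns at most $w^{-2}$ points in time polynomial in $d$, $1/w$ and $\log(2/\pi)$. Suppose that $D$ is crowded and that some input point is within $D$ of $\alpha^*$. Then, with probability at least $1-\pi$, some output point is within $D/2$ of $\alpha^*$.*

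**Proof** Put $L=\ln(1/w)$, $t=A\sqrt L/D$ and $p=w^{7A^2}$. For each input point $c$, construct the evaluators of Lemma 4 with total mean squared error at most $w^6p/2$. Draw $\lceil(2/p)\ln(1/\pi)\rceil$ independent standard normal vectors $z$. For each of them, unless the denominator is zero, propose the point

$$c+\frac{\hat P_1(z)}{t\hat P_0(z)}.$$

*One proposal is close to the optimum.* Suppose that $|c-\alpha^*|\le D$, and put $s_*=t(\alpha^*-c)$. Then $|s_*|\le A\sqrt L$. We first consider the shifted draw $z=\frac52s_*+\omega$, where $\omega\sim N(0,I_d)$. Write $q=s-s_*$ and

$$V=e^{\omega^\top q/2-|q|^2/8}\,e^{-t^2\rho_*^2/2}.$$

Completing the square gives

$$P_0(z)=e^{\omega^\top s_*/2+5|s_*|^2/8}\int V\,d\mu,\qquad
\frac{P_1(z)}{P_0(z)}-s_*=\frac{\int qV\,d\mu}{\int V\,d\mu}.$$

The set $\{\rho_*<D/A\}$ has mass greater than $w$, and on it $|q|\le t\rho_*\le\sqrt L$. Let $\bar q$ be the conditional mean of $q$ on this set. We use three events.

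- With probability at least $0.97$, $\omega^\top\bar q\ge-2\sqrt L$. Jensen's inequality then gives $\int V\,d\mu\ge we^{-5L/8-\sqrt L}\ge w^2$.
- With probability at least $0.97$, $\omega^\top s_*\ge-2|s_*|$. The exponential factor in $P_0(z)$ is then at least $e^{-2/5}>1/2$.
- With probability at least $0.99$, $\int_{|q|>3\sqrt L}|q|V\,d\mu\le w^2$. This follows from Markov's inequality. Indeed, $\mathbb E_\omega V\le e^{-|q|^2/2}$, so the integral has mean at most $3\sqrt L\,w^{9/2}$.

Hence the shifted draw satisfies, with probability at least $0.9$,

$$P_0(z)\ge w^2/2,\qquad|P_1(z)/P_0(z)-s_*|\le4\sqrt L. \tag{22}$$

The density of the shifted draw with respect to $N(0,I_d)$ has second moment $e^{25|s_*|^2/4}$. By the Cauchy–Schwarz inequality, an unshifted draw satisfies Eq. (22) with probability at least $0.81\,w^{25A^2/4}\ge p$.

By Markov's inequality, both evaluation errors are at most $w^3$, except with probability $p/2$. So, with probability at least $p/2$,

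$$\Big|\frac{\hat P_1(z)}{\hat P_0(z)}-s_*\Big|\le\frac{4\sqrt L\,P_0(z)+w^3(1+A\sqrt L)}{P_0(z)-w^3}\le5\sqrt L.$$

Such a proposal lies within $5\sqrt L/t=D/100$ of $\alpha^*$. At least one draw succeeds with probability at least $1-\pi$.

*Pruning.* Put $t'=50\sqrt L/D$. For each proposal $c'$, estimate to error $w^2$ the score

$$\mathbb E\cos\big(t'(y-c'^\top x)\big)=\int e^{-t'^2\rho_{c'}^2/2}d\mu.$$

Keep the proposals whose estimate is at least $3w^2$. Return a maximal subset of them with pairwise distances greater than $D/5$.

The region $\rho_{c'}>D/10$ contributes at most $w^{25/2}\le w^2$ to the score. Every kept proposal therefore satisfies $\mu(|a-c'|\le D/10)\ge w^2$. These balls are disjoint for the returned points, so at most $w^{-2}$ points are returned.

A proposal within $D/100$ of $\alpha^*$ has $\rho_{c'}\le D/50$ on a set of mass at least $w$. Its score is at least $w^{3/2}\ge4w^2$, so it is kept. By maximality, some returned point lies within $D/5+D/100<D/2$ of $\alpha^*$. □

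### 4.2 Correctness and asymptotic complexity

**Proof of Theorem 1** Run Algorithm 2 with $\pi=0.01/\ell_{\max}$. Let $\ell$ be the first index below $\ell_{\max}$ for which $D_\ell$ is not crowded, or let $\ell=\ell_{\max}$ if there is none. We have $|\alpha^*|\le D_0$. By induction and Lemma 5, the list at level $\ell$ contains a point within $D_\ell$ of $\alpha^*$, except with probability $0.01$.

Suppose first that $\ell=\ell_{\max}$. The first property of Theorem 2 puts a point within $3D_\ell\le\eta\varepsilon_{\min}/2$ of $\alpha^*$ into the pool. By the Lipschitz bound, its value is at least $F(\alpha^*)-\eta/2$.

Otherwise, none of the radii $2^{-i}D_\ell$ is crowded. By the second property, each round either finds a point of value at least $F(\alpha^*)-C\sqrt w$, or supplies a centre within the next radius of $\alpha^*$. If this continues until round $i=T$, the third property applies, because $2^{-T}D_\ell/\sqrt w\le D_\ell/A$. For large enough $C_2$, the pool again contains a point of value at least $F(\alpha^*)-\eta/2$.

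All points of the pool lie in $K$, and the final selection loses at most $\eta/2$. Adding the probability $0.01$ that some estimate is inaccurate, the total failure probability is below $0.05$.

Each level starts from at most $w^{-2}$ points. It makes at most $w^{-2}C^{T+1}=w^{-\mathcal O(1)}$ calls to Refine, and at most one call to Initialise. There are $\mathcal O(\log(2+B/\varepsilon_{\min})+\log(1/\eta))$ levels, and each call takes polynomial time. We abort if the resulting bound is exceeded, which can happen only after an inaccurate estimate. □

## 5 Consequences for robust regression

### 5.1 The largest subset of a dataset

For a dataset of $n$ items, let $S(\alpha)=\{i:|y_i-\alpha^\top x_i|\le\varepsilon\}$. The constrained SLISE problem is to minimise

$$\sum_{i\in S(\alpha)}\big((y_i-\alpha^\top x_i)^2/n-\varepsilon^2\big)\quad\text{subject to }\|\alpha\|_1\le\tau.$$

**Corollary 1** *Let the $n$ items be drawn independently from Eq. (1), where $n$ exceeds a fixed polynomial in $d$, $1/\eta$ and $\log(2+\tau/\varepsilon)$. In polynomial time, and with probability at least $0.9$, we can find $\hat\alpha$ with $\|\hat\alpha\|_1\le\tau$ and*

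$$|S(\hat\alpha)|\ge\max_{\|\alpha\|_1\le\tau}|S(\alpha)|-\eta n. \tag{23}$$

*Its SLISE loss is then within $\varepsilon^2(\eta n+1)$ of the minimum.*

**Proof** Slabs in $\mathbb R^{d+1}$ have VC dimension $\mathcal O(d)$. Hence $\sup_\alpha\big||S(\alpha)|/n-F_\varepsilon(\alpha)\big|$ has mean $\mathcal O(\sqrt{d/n})$ (Vershynin 2018, Chap. 8), and it is at most $\eta/3$ with probability $0.99$. Run Theorem 1 on the items with accuracy $\eta/3$. For the last claim, note that the loss lies between $-\varepsilon^2|S(\alpha)|$ and $-\varepsilon^2|S(\alpha)|+\varepsilon^2$. □

### 5.2 Sparsity and scalability

With a moderate budget, the dimension can far exceed the number of items.

**Corollary 2** *Let the $n$ items be drawn independently from Eq. (1), where $n\ge\big((2+\tau/\varepsilon)/\eta\big)^C\ln(2d)$. Then the conclusions of Corollary 1 can be achieved in time $\mathcal O(nd)$.*

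**Proof** Rescale so that $\varepsilon=1$. Put $R=\tau+1/\eta$ and $\theta=\eta^2/(20R^4)$. Equation (21) with $c=0$ gives

$$m_i:=\mathbb E\big[(1-x_i^2)\cos(y/R)\big]=\int\frac{a_i^2}{R^2}\,e^{-\rho_0^2/(2R^2)}d\mu,$$

where $i$ now indexes coordinates. These numbers are non-negative and sum to at most 1. Estimate all of them to error $\theta$ by the median of means. With $\mathcal O(\theta^{-2}\ln(2d))$ items, this succeeds with probability $0.99$.

Let $\mathcal I$ be the set of coordinates whose estimate is at least $2\theta$. Then $|\mathcal I|\le1/\theta$, and $\int_{\rho_0\le R}a_i^2\,d\mu\le5\theta R^2$ for $i\notin\mathcal I$.

Let $\alpha'$ be $\alpha^*$ with the coordinates outside $\mathcal I$ set to zero. It satisfies the budget, and

$$\rho_{\alpha'}^2\le\rho_*^2+2\sum_{i\notin\mathcal I}|a_i\alpha_i^*|.$$

As a function of $\rho^2$, the kernel $k_1$ is non-increasing and 1-Lipschitz. The region $\rho_0>R$ has $\rho_*\ge1/\eta$, so it contributes at most $\eta$ to $F_1(\alpha^*)$. Thus

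$$F_1(\alpha^*)-F_1(\alpha')\le\eta+2\tau R\sqrt{5\theta}\le2\eta.$$

The reduced item $(x_{\mathcal I},y)$ again follows Eq. (1), with noise variance $\sigma^2+\sum_{i\notin\mathcal I}a_i^2$. Apply Theorem 1 to fresh reduced items, or return zero if $\mathcal I$ is empty. This stage costs a polynomial in $\tau$ and $1/\eta$, so the total time is $\mathcal O(nd)$.

It remains to compare $|S(\alpha)|/n$ with $F_1(\alpha)$. Bound the indicator of $[-1,1]$ above and below by $1/\eta$-Lipschitz ramps. Their means lie between $F_{1-\eta}$ and $F_{1+\eta}$, which are within $\eta$ of $F_1$ because $F_b/b$ is non-increasing. By symmetrisation and the contraction principle (Ledoux and Talagrand 1991), the expected uniform deviation of either ramp over the L1 ball is at most

$$C\tau\eta^{-1}\sqrt{\ln(2d)/n}.$$

So $|S(\alpha)|/n$ is uniformly within $2\eta$ of $F_1(\alpha)$, with probability $0.99$. The total error is at most $7\eta$, and we replace $\eta$ by $\eta/7$. □

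### 5.3 Other losses

**Corollary 3** *Let $\psi:[0,\infty)\to[0,1]$ be continuous and non-increasing, with $\psi(0)=1$ and $\psi(\infty)=0$. Let $J=\lceil2/\eta\rceil$, and suppose that we are given points $\varepsilon_j$ with $\psi(\varepsilon_j)=(j-\frac12)/J$. Under Eq. (1), we can maximise $\mathbb E\,\psi(|y-\alpha^\top x|)$ over $K$ to within $\eta$, with the guarantees of Theorem 1.*

**Proof** The step function $J^{-1}\sum_j\mathbf 1\{t\le\varepsilon_j\}$ is within $1/(2J)$ of $\psi(t)$ for all $t$. Apply Theorem 1 with accuracy $\eta/2$. □

After normalisation, this covers Tukey's biweight, truncated least squares, and the sigmoid-smoothed SLISE loss at any positive steepness.

### 5.4 Unknown covariance

**Corollary 4** *Suppose that the predictors in Eq. (1) follow $N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a given $\kappa$. Then Theorem 1 holds with success probability $0.9$ and an additional polynomial dependence on $\log(2\kappa)$.*

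**Proof** Let $N$ bound the number of items used by Theorem 1 with accuracy $\eta/2$ and radii $2\sqrt\kappa B$ and $r/(2\sqrt\kappa)$. Let $W$ be the inverse square root of the sample covariance of $\operatorname{poly}(d,N/\eta)$ extra predictors. With probability $0.99$, we have $\|W\|,\|W^{-1}\|\le2\sqrt\kappa$, and the law of $Wx$ is within total variation distance $\min(\eta/4,0.01/N)$ of $N(0,I)$.

The item $(Wx,y)$ is then within the same distance of an item from Eq. (1) with slope $W^{-1}a$. Run the algorithm on the transformed items with the set $W^{-1}K$, and multiply the result by $W$. Passing from the ideal law to the actual one changes the objective by at most $\eta/4$ at every point. It changes the success probability by at most $0.01$. □

## 6 Conclusions

Finding the largest subset fitted within an error tolerance is hard to approximate in the worst case. We have shown that it admits a fully polynomial additive approximation scheme when the predictors are Gaussian and the responses follow an arbitrary mixture of the form in Eq. (1). At each scale, either a cluster of slopes reveals the location of the optimum, or a constant number of local searches suffices. No dominant model is needed, and the optimum may lie far from all the models in the data.

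The guarantees concern Algorithm 2 and do not certify the existing SLISE implementation. The exponents in our proofs are far too large for practical use. The model also excludes separate intercepts for different items, slopes that depend on the predictor, and non-Gaussian predictors. In particular, the synthetic benchmark of Björklund et al. (2022), which has separate intercepts and clustered predictors, lies outside it.

Observation 1 suggests that branching in only two directions may be enough in practice. Testing this, and finding the best possible exponent, are natural next steps.

## References

Amaldi E, Kann V (1995) The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theor Comput Sci* 147:181–210

Andrews DF, Mallows CL (1974) Scale mixtures of normal distributions. *J R Stat Soc Ser B* 36:99–102

arXiv:2612.50967. Learning mixtures of linear regressions in polynomial time. Preprint

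Barak B, Kelner JA, Steurer D (2015) Dictionary learning and tensor decomposition via the sum-of-squares method. In: *STOC*

Beran R, Hall P (1992) Estimating coefficient distributions in random coefficient regressions. *Ann Stat* 20:1970–1984

Björklund A, Henelius A, Oikarinen E, Kallonen K, Puolamäki K (2022) Robust regression via error tolerance. *Data Min Knowl Discov* 36:781–810

Chen S, Li J, Song Z (2020) Learning mixtures of linear regressions in subexponential time via Fourier moments. In: *STOC*. arXiv:1912.07629

Chin TJ, Cai Z, Neumann F (2018) Robust fitting in computer vision: easy or hard? In: *ECCV*. arXiv:1802.06464

Diakonikolas I, Kane DM (2020) Small covers for near-zero sets of polynomials and learning latent variable models. In: *FOCS*. arXiv:2012.07774

Diakonikolas I, Kane DM (2025) Implicit high-order moment tensor estimation and learning latent variable models. In: *FOCS*. arXiv:2411.15669

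Diakonikolas I, Kane DM, Pensia A, Pittas T, Stewart A (2021) Statistical query lower bounds for list-decodable linear regression. In: *NeurIPS*. arXiv:2106.09689

Fischler MA, Bolles RC (1981) Random sample consensus. *Commun ACM* 24:381–395

Grötschel M, Lovász L, Schrijver A (1988) *Geometric algorithms and combinatorial optimization*. Springer

Karmalkar S, Klivans AR, Kothari PK (2019) List-decodable linear regression. In: *NeurIPS*. arXiv:1905.05679

Ledoux M, Talagrand M (1991) *Probability in Banach spaces*. Springer

Lee JCH, Li J, Musco C, Phillips JM, Tai WM (2021) Finding an approximate mode of a kernel density estimate. In: *ESA*

Liu A, Li J (2022) Clustering mixtures with almost optimal separation in polynomial time. In: *STOC*

Luo X, Musco C, Widdershoven C (2023) Dimensionality reduction for general KDE mode finding. In: *ICML*

Mallet-Paret J (1976) Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *J Differ Equ* 22:331–348

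Mei S, Bai Y, Montanari A (2018) The landscape of empirical risk for nonconvex losses. *Ann Stat* 46:2747–2774

Raghavendra P, Yau M (2020) List decodable learning via sum of squares. In: *SODA*. arXiv:1905.04660

Tuan DN, Hiep DQ (2026) Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890

Vavasis SA (1992) Approximation algorithms for indefinite quadratic programming. *Math Program* 57:279–311

Vershynin R (2018) *High-dimensional probability*. Cambridge University Press
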